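# Sum Rules and Microscopic Dirac Spectra of Lattice Gauge Theories Deep in the Higgs Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the finite-volume partition function of lattice gauge theories with $N_f$ massless staggered fields in $d=3$ and $4$ dimensions, deep in the Higgs phase, where chiral symmetry is unbroken. For $N_f\ge d-1$ we derive spectral sum rules and prove that the microscopic Dirac spectrum is that of free fermions up to one scale factor. In the same range its eigenvectors are extended, and the integrated spectral density vanishes like $\lambda^d$. For $N_f\ge2$ the conjectured multicritical matrix model classes are excluded in this regime. With one staggered field in four dimensions, and gauge group $U(1)$ or $SU(N\ge3)$, the partition function still has the free form but the microscopic spectrum does not.

## 1 Introduction

When a gauge theory breaks chiral symmetry spontaneously, the smallest eigenvalues $\lambda_i$ of its Dirac operator are of order $1/V$, where $V$ is the volume [1]. Two tools describe them. The chiral Lagrangian gives the finite-volume partition function, and through it sum rules for inverse powers of the eigenvalues [2]. Random matrix theory predicts their full distribution [3].

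Akemann, Damgaard, Magnea and Nishigaki [4] asked what replaces this picture when the condensate vanishes. They tuned matrix models to points where the spectral density behaves like $\lambda^{2m}$, and found new microscopic densities
$$
\rho_S(x)=\lim_{V\to\infty}\Big\langle\sum_i\delta(x-V^{\nu}\lambda_i)\Big\rangle ,\qquad \nu=\frac1{2m+1}.\tag{1.1}
$$
They conjectured that certain gauge theories fall into these classes. Their candidates were QCD with many flavors, QED, and the Higgs phases of gauge theories without Yukawa couplings. They also raised two questions. Are there sum rules and an effective Lagrangian for such theories? And must a theory whose interaction vanishes at long distances have the Dirac spectrum of free fermions?

The matrix models are now better understood. Universality for $m=1$ was proved in [5], and models with non-integer exponents were constructed in [6]. Less is known about gauge theories. For smooth fields on a torus of side $L$ one has $\lambda_1\le C/L$ [7], which leaves room only for $2m+1\le d$. Sum rules have been studied in two dimensions and at high temperature [8]. There are also numerical studies of level statistics without a condensate [9].

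Correlation functions of weakly interacting massless lattice fermions can be controlled rigorously [10,11], but they do not directly give the spectrum. They produce only finitely many of the averages $\langle\sum_i\lambda_i^{-2k}\rangle$, and the usual remedy is to add valence quarks and ghosts [12]. The difficulty is real. In the quenched problem, rare regions create extra low-lying levels even when the disorder is perturbatively irrelevant [13].

Here we treat the Higgs phase. We consider $N_f$ massless staggered fields in $d=3$ or $4$ dimensions, with a connected compact gauge group and any finite-range gauge action having the lattice symmetries. The Higgs field breaks the group completely, and its hopping parameter is assumed large. The results are as follows.

- For every $N_f\ge1$, the finite-volume effective theory is that of free fermions with a renormalized mass (Theorem 1).
- For $N_f\ge d-1$, the sum rules are Epstein zeta values and each $L\lambda_i$ tends to a constant. The eigenvectors are extended, and the macroscopic density has the free asymptotic form (Theorem 2).
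- For every $N_f\ge2$ these deterministic levels are present, which excludes the classes (1.1).
- For $N_f=1$, $d=4$ and gauge group $U(1)$ or $SU(N\ge3)$, the microscopic spectrum is not the free one (Theorem 3). The answer to the second question of [4] thus depends on the number of flavors.

Section 2 derives the partition function by the standard fermionic renormalization group [10,11,14], with two technical lemmas deferred to the appendices. The main new step is in section 3, where two or three dynamical flavors are shown to determine the whole microscopic spectrum. The idea of locating eigenvalues through second moments of a characteristic polynomial is borrowed from random matrix theory [15]. Section 4 contains the conclusions and the cases left open.

## 2 The Finite-Volume Partition Function

Let $d\in\{3,4\}$, let $L$ be even and large, and put $V=L^d$. The gauge group $G$ is a closed connected subgroup of $U(N)$ acting irreducibly on $\mathbb C^N$, for example $U(1)$ or $SU(N)$. Link variables $U_\mu(x)\in G$ live on $(\mathbb Z/L\mathbb Z)^d$, and fermions are antiperiodic in all directions. The staggered Dirac operator is
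$$
(D\psi)(x)=\frac12\sum_\mu\eta_\mu(x)\Big[U_\mu(x)\psi(x+e_\mu)-U_\mu(x-e_\mu)^\dagger\psi(x-e_\mu)\Big],\tag{2.1}
$$
with $\eta_\mu(x)=(-1)^{x_1+\dots+x_{\mu-1}}$. It is antihermitian and anticommutes with $\varepsilon(x)=(-1)^{x_1+\dots+x_d}$. Its eigenvalues are $\pm i\lambda_i$, with $0\le\lambda_1\le\lambda_2\le\dots$

An index $0$ on $D$ or $S$, or a superscript $0$, refers to the free case $U=1$. There $\Delta\equiv-D_0^2$ is the Fourier multiplier $\sum_\mu\sin^2p_\mu$, with $p\in\frac{2\pi}L(\mathbb Z+\frac12)^d$. Since $\det D$ is real analytic in $U$ and $\det D_0\ne0$, the propagator $S=D^{-1}$ exists almost everywhere.

The Higgs field takes values in $G$. In the unitary gauge the expectation $\langle\,\cdot\,\rangle$ is defined by the weight
$$
(\det D)^{N_f}\exp\Big[\kappa\sum_{x,\mu}\mathrm{Re\,tr}\,U_\mu(x)-\sum_xs_x(U)\Big]\,dU .\tag{2.2}
$$
The $s_x$ are the translates of one continuous real function $s$ of finitely many links. Their sum is assumed gauge invariant and invariant under reflections and permutations of the axes. The Wilson action at any coupling is an example. **Throughout the paper we assume $\kappa\ge\kappa_0$, with $\kappa_0=\kappa_0(d,G,s,N_f)$ sufficiently large.**

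A *cell* is a set $z+\{0,1\}^d$ with $z\in2\mathbb Z^d$. For complex masses $m_f(x)$ that are constant on cells, put
$$
\mathcal Z(m)=\Big\langle\prod_{f=1}^{N_f}\det(1+m_fS)\Big\rangle .\tag{2.3}
$$
Given $Z>0$, let $\xi_1\le\xi_2\le\dots$ be the numbers
$$
2\pi|q|/Z,\qquad q\in(\mathbb Z+\tfrac12)^d,\tag{2.4}
$$
with each $q$ counted $2^{d-1}N$ times. For $Z=1$ they are the limits of $L\lambda_i^0$.

**Theorem 1.** *Let $N_f\ge1$. There are constants $Z>0$ and $\mu_0>0$ such that, as $L\to\infty$, uniformly for constant $|\mu_f|\le\mu_0$,*
$$
\log\mathcal Z(\mu/L)=T_L(\mu)+\sum_f\sum_{k>d/2}\frac{(-1)^{k-1}}k\,\mu_f^{2k}\sum_i\xi_i^{-2k}+o(1),\tag{2.5}
$$
*where $T_L$ is the Taylor polynomial of degree $d$ of the left side. Moreover $V^{-1}\langle\sum_i\lambda_i^{-2}\rangle$ is bounded.*

The polynomial $T_L$ holds the terms that depend on the ultraviolet cutoff already for free fermions. The last assertion says that the chiral susceptibility is finite, so chiral symmetry is unbroken.

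We need a version for masses confined to a cube $Q$ of side $r\le L$. Let the $w_f$ be constant on cells, vanish outside $Q$, and satisfy $|w_f|\le1$. Let $\mathcal K_k(w)$ be the part of degree $k$ in the Taylor series of $\log\mathcal Z(w/r)$. We write $\|\cdot\|_p$ for Schatten norms.

**Proposition.**

(a) *For $k>d$ we have $|\mathcal K_k|\le C^k$. Also $\mathcal K_k-Z^k\mathcal K_k^0\to0$ as $r\to\infty$, uniformly in $L$ and $w$.*

(b) *For $d=4$, the part of $\mathcal K_4$ involving more than one flavor is uniformly bounded.*

(c) *For all $R\ge0$, $\ \sum_{y:\,|x-y|\ge R}\langle\|S(x,y)\|_2^2\rangle\le C(1+R)^{2-d}$.*

(d) *For neighbors $x,y$, we have $\langle\|S(x,y)-S_0(x,y)\|_2^2\rangle\to0$ as $\kappa\to\infty$, uniformly in $L$.*

*The bounds (a) and (c) also hold in the free theory.*

### 2.1 Integrating out the gauge field

Normalize Gaussian Grassmann integrals by $\int d\mu_\Gamma\,e^{\bar\psi A\psi}=\det(1+\Gamma A)$. An *action* is a power series in the masses whose coefficients are even polynomials in $\psi,\bar\psi$. Constant terms are discarded.

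Let $\mathcal V_{a,k}$ be the kernel of the part of $\mathcal V$ with $a$ fermion legs and $k$ mass legs. It is antisymmetric in the former and symmetric in the latter. A mass leg sits at the corner $z$ of its cell.

We shall choose a large even integer $\ell$, and then a small $\theta>0$. Define
$$
|\mathcal V_{a,k}|_j=\max_{\text{leg}}\ \max_B\sum_{\text{that leg in }B}|\mathcal V_{a,k}|\,\big(1+\ell^{-j}\mathrm{diam}\big)^3,
$$
$$
\|\mathcal V\|_{j,h}=\sum_{a,k}|\mathcal V_{a,k}|_j\,\big(h\ell^{-j(d-1)/2}\big)^a\big(\theta\ell^{-j}\big)^k .\tag{2.6}
$$
Here $B$ runs over cubes of side $\ell^j$. The first sum is over the indices of all legs, and diam is the diameter of their positions on the torus.

Let $d\nu$ be the product probability measure proportional to $\exp(\kappa\sum\mathrm{Re\,tr}\,U)\,dU$. Write $D-D_0=\sum_xE_x$, where $E_x$ contains the links from $x$ to $x+e_\mu$. Then
$$
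\mathcal Z(m)=\text{const}\int d\mu_{S_0}\,e^{\mathcal V_0},\qquad \mathcal V_0=\mathcal I+\sum_f\bar\psi_fm_f\psi_f,\tag{2.7}
$$
where
$$
e^{\mathcal I}\propto\int d\nu\prod_x(1+f_x),\qquad f_x=\exp\Big[s_x(1)-s_x(U)+\sum_f\bar\psi_fE_x\psi_f\Big]-1 .
$$

We expand as is usual in the Higgs regime [16]. Give the even Grassmann algebra the $\ell^1$ norm with weight $h$ per generator. It is then a commutative Banach algebra. Each $f_x$ is a continuous function of finitely many links and vanishes at $U=1$.

Color the sites with a bounded number $n_0$ of colors, so that $f_x$'s of equal color share no link. By Hölder's inequality,
$$
\Big\|\int d\nu\prod_{x\in X}f_x\Big\|\le\delta^{|X|},\qquad \delta=\max_x\Big(\int\|f_x\|^{n_0}d\nu\Big)^{1/n_0}.
$$
As $\kappa\to\infty$ the measure $\nu$ concentrates at the identity, so $\delta\to0$.

The integral factorizes over the components of $X$, two sites being connected when their $f$'s share a link. For small $\delta$ the polymer expansion [17] converges absolutely, and its bounds depend only on the norms of the activities. It gives $\mathcal I=\sum_X\mathcal I_X$, a sum over connected sets with $\sum_{X\ni x}e^{|X|}\|\mathcal I_X\|\to0$ as $\delta\to0$. Hence, for each $h$,
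$$
\sup_L\|\mathcal I\|_{0,h}\to0\qquad(\kappa\to\infty).\tag{2.8}
$$
The same expansion shows that the kernels of $\mathcal I$ converge pointwise as $L\to\infty$.

### 2.2 A single scale

Take a smooth $\phi$ with $0\le\phi\le1$, equal to $1$ on $[0,d]$ and to $0$ on $[4d,\infty)$. Put
$$
\phi_j=\phi(\ell^{2j}\Delta),\qquad P_j=\phi(\ell^{2j}\Delta/4),\qquad
\Gamma_{j,\zeta}=S_0\Big[\frac{(1+\zeta)\phi_j}{1+\zeta\phi_j}-\phi_{j+1}\Big].\tag{2.9}
$$
Then $\phi_0=1$ and $P_j\phi_j=\phi_j$. If $J$ is the least integer with $\ell^J\ge L$, then $\phi_J=0$, because $\Delta\ge4d/L^2$.

Until the end of section 2.3, constants $C$ do not depend on $j$, $L$, $\ell$ or $\theta$.

**Lemma 1.** *There are $b$, independent of $\ell$, and $\alpha=\alpha(\ell)$ with the following property. For $j<J$ and $|\zeta|\le\frac12$, the map*
$$
\mathsf R_{j,\zeta}\mathcal V=\log\int d\mu_{\Gamma_{j,\zeta}}(\psi')\,e^{\mathcal V(\psi+\psi')}
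$$
*is defined on the ball $\|\mathcal V\|_{j,b}\le1/(2\alpha)$, is analytic in $\zeta$, and satisfies there*
$$
\|\mathsf R_{j,\zeta}\mathcal V-\mathsf R_{j,\zeta}\mathcal V'\|_{j,1}\le4\|\mathcal V-\mathcal V'\|_{j,b}.
$$
*The weight $\theta\ell^{-j}$ in (2.6) may be replaced by any positive number.*

Call an action *symmetric* if it has the symmetries of $\mathcal V_0$ listed in appendix A. Let $\mathcal P_j$ apply $P_j$ to both fermion legs of the terms with $(a,k)=(2,0)$ or $(2,1)$, leaving the other terms unchanged. Put $\mathcal M_j=\sum_f\bar\psi_fP_jm_fP_j\psi_f$.

**Lemma 2.** *Let $j+1<J$. On symmetric actions $\mathcal W$ without terms $a=0$ there are linear functionals $\zeta(\mathcal W)$ and $\mathsf z(\mathcal W)$, depending only on $\mathcal W_{2,0}$ and $\mathcal W_{2,1}$ respectively, such that*
$$
|\zeta(\mathcal W)|+\theta|\mathsf z(\mathcal W)|\le C\|\mathcal W\|_{j,1},\qquad|\mathsf z(\mathcal M_j)-1|\le C/\ell .
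$$
*If $\mathsf z(\mathcal W)=0$, then*
$$
\big\|\mathcal P_{j+1}\big(\mathcal W-\zeta(\mathcal W)\bar\psi D_0\psi\big)\big\|_{j+1,2b}\le C\ell^{-1}\|\mathcal W\|_{j,1}.\tag{2.10}
$$

Lemma 1 is proved in appendix B and Lemma 2 in appendix A.

### 2.3 The flow

Starting from $\mathcal V_0$ and $\zeta_0=0$, write
$$
\mathsf R_{j,\zeta_j}\mathcal V_j=\mathcal F_j+\mathcal W_j,
$$
where $\mathcal F_j$ is the part without fermion legs. If $j+1<J$, put $\zeta_{j+1}=\zeta(\mathcal W_j)$. Let $\mathcal V_{j+1}$ be $\mathcal P_{j+1}(\mathcal W_j-\zeta_{j+1}\bar\psi D_0\psi)$, with all fermion fields multiplied by $(1+\zeta_{j+1})^{-1/2}$. These operations preserve symmetry.

By induction,
$$
\mathcal Z=\text{const}\ e^{\mathcal F_0+\dots+\mathcal F_{j-1}}\int d\mu_{\Gamma_{j,\zeta_j}+S_0\phi_{j+1}}\,e^{\mathcal V_j}.
$$
Indeed, after $\Gamma_{j,\zeta_j}$ has been integrated the remaining covariance is $S_0\phi_{j+1}$, so inserting $P_{j+1}$ changes nothing. Moving $\zeta\bar\psi D_0\psi$ into the measure gives the covariance $S_0\phi_{j+1}/(1+\zeta\phi_{j+1})$. The rescaling of the fields turns this into $\Gamma_{j+1,\zeta}+S_0\phi_{j+2}$. Since $\phi_J=0$ and $\mathcal Z(0)=1$, we obtain
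$$
\log\mathcal Z=\sum_{j<J}\mathcal F_j .\tag{2.11}
$$

We must show that the flow stays in the domain of Lemma 1. Denote the substitution $m\to Zm$ by $[Z]$, and consider first the free flow, $\mathcal I=0$. It has $\zeta_j=0$. Both $\mathcal V_j^0$ and $\mathcal W_j^0$ equal $\mathcal M_j$ plus terms with $a=2$, $k\ge2$, and $\|\mathcal M_j\|_{j,b}\le C\theta$. The two lemmas give, for complex $|Z|\le3$,
$$
\|\mathcal V^0_{j+1}[Z]\|_{j+1,b}\le C\theta+C\ell^{-1}\|\mathcal V_j^0[Z]\|_{j,b}.
$$
For $\ell$ large and then $\theta$ small, it follows that $\|\mathcal V_j^0[Z]\|_{j,b}\le C\theta$. By Cauchy's estimate, $\mathsf R_{j,\zeta}\mathcal V_j^0[Z]$ is Lipschitz in $|\zeta|\le\frac14$ and $|Z|\le2$, with constant $C\theta$.

For the interacting flow put $Z_0=1$, $Z_{j+1}=\mathsf z(\mathcal W_j)/\mathsf z(\mathcal M_j)$, and
$$
\delta_j=\|\mathcal V_j-\mathcal V_j^0[Z_j]\|_{j,b}+\theta|\zeta_j| .
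$$
By (2.8) we may assume $\delta_0\le\theta^2$. Suppose that $\delta_j\le\theta^2$ and $|Z_j-1|\le\frac12$. Lemma 1 and the Lipschitz bound give
$$
\big\|\mathcal F_j+\mathcal W_j-(\mathcal F_j^0+\mathcal W_j^0)[Z_j]\big\|_{j,1}\le C\delta_j .\tag{2.12}
$$
Lemma 2 then gives $|\zeta_{j+1}|+\theta|Z_{j+1}-Z_j|\le C\delta_j$.

Thus $\mathcal W_j-\mathcal W_j^0[Z_{j+1}]$ has norm at most $C\delta_j$, and $\mathsf z$ vanishes on it. We apply (2.10) to this difference. The weight $2b$ in (2.10) absorbs the rescaling of its fields. The rescaling changes the quadratic action $\mathcal V^0_{j+1}[Z_{j+1}]$ by at most $C\theta|\zeta_{j+1}|$. Altogether,
$$
\delta_{j+1}\le C(\ell^{-1}+\theta)\,\delta_j\le\tfrac12\delta_j .
$$
The induction therefore closes, with
$$
\delta_j\le2^{-j}\delta_0,\qquad|Z_{j+1}-Z_j|\le C\theta\,2^{-j}.\tag{2.13}
$$

For fixed $j$, all kernels converge pointwise as $L\to\infty$, and so do $\zeta_j$ and $Z_j$. This follows by induction from the expansion in appendix B. Its sums over orders and numbers of legs are dominated by geometric series. Its sums over positions, and the first moment defining $\zeta$, have uniformly small tails because of the cubic weight. By (2.13), the limit
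$$
Z=\lim_{j\to\infty}\lim_{L\to\infty}Z_j
$$
exists, and $|Z-1|\le\frac12$.

Finally, suppose the masses vanish outside $Q$, and let $j_0$ be the least integer with $\ell^{j_0}\ge r$. For $j\ge j_0$ use the norms $\|\cdot\|'$ in which a mass leg has the fixed weight $\theta\ell^{-j_0}$. Let $\mathcal U_j$ be the mass-dependent part of $\mathcal V_j$. Applying Lemma 1 to $\mathcal V_j$ and $\mathcal V_j-\mathcal U_j$ bounds the mass-dependent part of $\mathcal F_j+\mathcal W_j$ by $4\|\mathcal U_j\|'_{j,b}$.

Every such term has a leg in $Q$, and $Q$ fits in one cube of side $\ell^j$. So $|\cdot|_j$ is an unrestricted sum, and passing to $j+1$ costs no volume factor. Two or more fermion legs gain a factor $C\ell^{1-d}\le\frac12$. Hence
$$
\|\mathcal F_j\|'_{j,1}\le4\|\mathcal U_j\|'_{j,b}\le C\theta\,2^{j_0-j}\qquad(j\ge j_0).\tag{2.14}
$$
This argument uses no symmetry of $\mathcal U_j$.

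### 2.4 Universality

We now fix $\ell$ and $\theta$ and prove the Proposition. For $j<j_0$, the cube $Q$ is covered by $(2r/\ell^j)^d$ cubes of side $\ell^j$. So the contribution of $\mathcal F_j$ to $\mathcal K_k$ is at most
$$
C^k(\ell^j/r)^{k-d}\|\mathcal F_j\|_{j,1}\quad(j<j_0),\qquad C^k2^{j_0-j}\quad(j\ge j_0).\tag{2.15}
$$
For $k>d$ this gives $|\mathcal K_k|\le C^k$. It also shows that the scales with $|j-j_0|>M$ contribute $O(2^{-M})$, in both the free and the interacting theory. On the remaining scales $\|\mathcal F_j-\mathcal F_j^0[Z]\|_{j,1}\to0$ as $r\to\infty$, by (2.12) and (2.13). This proves (a).

The free $\mathcal F_j^0$ do not mix flavors. The mixed part of $\mathcal F_j$ therefore has norm $O(2^{-j})$, and (2.15) with $k=d$ gives (b).

The quadratic term of $\log\mathcal Z$ in one flavor is $\frac12\sum m(x)m(y)\langle\|S(x,y)\|_2^2\rangle$. By translation invariance, the sum in (c) is at most
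$$
C\sum_j\ell^{j(2-d)}(1+R\ell^{-j})^{-3}\le C(1+R)^{2-d}.
$$

For (d), fix a flavor and a color at each of $x$ and $y$. Replace the mass term by $t\,\bar\psi(x)\psi(y)+t'\,\bar\psi(y)\psi(x)$, and regard $t,t'$ as mass legs at $x$. If $\sigma$ is the corresponding entry of $S(y,x)$, the partition function becomes $\langle(1+t\sigma)(1-t'\bar\sigma)\rangle$.

The bound (2.14) holds with $j_0=0$. For fixed $j$, Lemma 1 shows that $\mathcal F_j$ tends to its free value as $\delta_0\to0$, uniformly in $L$. So $\langle\sigma\rangle$ and $\langle|\sigma|^2\rangle$ tend to their free values, which is (d).

Theorem 1 follows from (a) with $r=L$ and from (c) with $R=0$. For real masses the $\mathcal K_k$ are real, so $Z^{2k}$ is real for all $k>d/2$. Together with $|Z-1|\le\frac12$ this gives $Z>0$. ∎

## 3 The Dirac Spectrum

Let $\varphi_i$ be orthonormal eigenvectors for the eigenvalues $i\lambda_i$. Let $\mathcal N(\lambda)$ be the number of $i$ with $\lambda_i\le\lambda$, and let $\omega_d$ be the volume of the unit ball.

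**Theorem 2.** *Let $N_f\ge d-1$, and let $L\to\infty$.*

(a) *For integers $d/2<k\le N_f$,*
$$
\Big\langle\sum_i\frac1{(L\lambda_i)^{2k}}\Big\rangle\to2^{d-1}N\Big(\frac Z{2\pi}\Big)^{2k}\sum_{q\in(\mathbb Z+\frac12)^d}\frac1{|q|^{2k}} .\tag{3.1}
$$

(b) *For every $i$, $L\lambda_i\to\xi_i$ in probability.*

(c) *Let $I$ be the set of indices at which $\xi_i$ takes a given value. For any deterministic unions of cells $A=A_L$,*
$$
\frac1{|I|}\sum_{i\in I}\sum_{x\in A}|\varphi_i(x)|^2-\frac{|A|}V\to0\qquad\text{in probability}.
$$

(d) *If $\lambda\to0$ and $L\lambda\to\infty$, at any relative rate, then*
$$
\frac{\mathcal N(\lambda)}{V\lambda^d}\to\frac{N\omega_d}2\Big(\frac Z\pi\Big)^d\qquad\text{in }L^1.\tag{3.2}
$$

*For $d=4$ and $N_f=2$ a weaker statement holds. The variables $1/(L\lambda_1)$ are tight, and every subsequential limit in law of $(L\lambda_i)$ almost surely contains all the $\xi_i$, with their multiplicities.*

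For $N_f\ge2$, therefore, the microscopic scale is $1/L$, and every limit has degenerate levels at fixed positions. The multicritical classes have continuous densities and no degeneracies, so none of them occurs. In three dimensions the exponents in (b) and (d) are exactly those of the class $m=1$. Agreement of exponents thus does not identify the class.

### 3.1 From sum rules to eigenvalues

Let $w$ be as in the Proposition, with $0\le w\le1$. The operator $r^{-1}w^{1/2}Sw^{1/2}$ has eigenvalues $\pm i\sqrt{x_i}$, where $x_1\ge x_2\ge\dots\ge0$. Put $p_k=\sum_ix_i^k$ and $y_i=Z^2x_i^0$.

**Lemma 3.** *Let $N_f\ge d-1$ and $r\to\infty$. Uniformly in $L$ and $w$, we have $\sup_i|x_i-y_i|\to0$ in probability. For $k\ge d-1$ the difference $p_k-\sum_iy_i^k$ tends to zero in probability. Its mean tends to zero if also $k\le N_f$, and for $k=d-1$ it tends to zero in $L^1$.*

*Proof.* It suffices to show that every sequence of triples $(r,L,w)$ with $r\to\infty$ has a subsequence along which the claims hold.

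The part of $S_0$ on $\Delta>\lambda^2$ has norm at most $1/\lambda$. The rest, compressed to $Q$, has trace norm at most $Cr^d\lambda^{d-1}$. So the compression of $S_0$ has at most $C(r\lambda)^d$ singular values above $2/\lambda$, and $y_i\le Ci^{-2/d}$. We may therefore assume that $y_i\to\bar y_i$, and that $\sum y_i^k\to\sum\bar y_i^k$ for $k>d/2$.

Put $F(u)=\prod_i(1+ux_i)$. The masses $m_f=\sqrt{u_f}\,w/r$ give $\mathcal Z=\langle\prod_fF(u_f)\rangle$. Define the random formal power series
$$
H(u)=\frac{F(u)}{\langle F(u)\rangle}=1+\sum_{k\ge1}H_ku^k .
$$
Then
$$
\log H(u)=\sum_{k\ge1}\frac{(-1)^{k-1}}k(p_k-\pi_k)\,u^k,\tag{3.3}
$$
where the $\pi_k$ are deterministic. By part (a) of the Proposition, $\pi_k\to\sum\bar y_i^k$ for $k>d/2$.

The series $\log\langle\prod_fH(u_f)\rangle$ consists of those terms of $\log\mathcal Z$ that involve more than one flavor. The free theory has none. By parts (a) and (b), along a subsequence and coefficient by coefficient,
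$$
\Big\langle\prod_fH(u_f)\Big\rangle\to\exp\Big(c\sum_{f<g}u_fu_g\Big).\tag{3.4}
$$
Here $c=\lim\langle H_1^2\rangle\ge0$, and $c=0$ if $d=3$.

*The sum rules.* The right side of (3.4) gives the moments of $\exp(\sqrt c\,Xu-cu^2/2)$, with $X$ a standard Gaussian. The logarithm of this series has no term of degree $k>d/2$. The coefficient of $u^k$ in $\log H$ is a polynomial of degree $k$ in $H_1,\dots,H_k$. For $k\le N_f$ its limiting mean is therefore determined by (3.4), and
$$
\langle p_k\rangle\to\sum_i\bar y_i^k\qquad(d/2<k\le N_f).\tag{3.5}
$$

*The free levels are present.* This step uses only $N_f\ge2$. By (3.4), $\langle H_k^2\rangle\to c^k/k!$. So the $H_k$ are tight, and by (3.3) so is $p_3$. Pass to a subsequence along which the $H_k$, $p_3$ and the $x_i$ converge jointly in law, and denote limits by bars. Since $x_i\le(p_3/i)^{1/3}$, the limit of $p_k$ is $\sum\bar x_i^k$ for $k\ge4$. Also $\sum\bar x_i^3<\infty$.

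Fatou's lemma gives $\langle\bar H_k^2\rangle\le c^k/k!$. Hence $\bar H$ is almost surely an entire function. Put $E(v)=(1+v)e^{-v+v^2/2}$. By (3.3),
$$
\bar H(u)\prod_iE(u\bar y_i)=e^{\,\text{cubic polynomial in }u}\prod_iE(u\bar x_i)
$$
near $u=0$. Both sides are entire, so the identity holds everywhere. Comparing zeros shows that the sequence $(\bar x_i)$ contains all nonzero $\bar y_i$, with multiplicity.

*There are no other levels.* Since $d/2<d-1\le N_f$, equation (3.5) and Fatou's lemma give
$$
\Big\langle\sum_i\bar x_i^{\,d-1}\Big\rangle\le\sum_i\bar y_i^{\,d-1}.
$$
An additional nonzero level with positive probability would violate this inequality. Thus $\bar x_i=\bar y_i$ almost surely, and $x_i\to\bar y_i$ in probability. The convergence is uniform in $i$, because the sequences decrease and $\bar y_i\to0$.

The negative part of $p_{d-1}-\sum\bar y_i^{\,d-1}$ is bounded and tends to zero in probability. With (3.5) this gives convergence in $L^1$. Convergence of the higher $p_k$ in probability follows. ∎

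Taking $r=L$ and $w=1$ proves parts (a) and (b) of Theorem 2. The second step of the proof gives the statement for $d=4$, $N_f=2$.

### 3.2 The eigenvectors

Take $r=L$ and $w=(1+t1_A)/2$, with $0\le t\le1$. Then $p_k=\frac12\mathrm{tr}(iwS/L)^{2k}$ is a polynomial in $t$ of degree $2k$. For $k\ge d-1$, apply Lemma 3 at $2k+1$ values of $t$. Each coefficient then differs from $Z^{2k}$ times its free value by a quantity tending to zero in probability.

The diagonal of $S_0^{2k}$ is constant. The constant and linear coefficients therefore give
$$
\sum_i(L\lambda_i)^{-2k}\Big(\sum_{x\in A}|\varphi_i(x)|^2-\frac{|A|}V\Big)\to0\qquad(k\ge d-1).
$$
Put $v_i=(L\lambda_i)^{-2}$. Since $v_1$ and $\sum v_i^{d-1}$ converge in probability, Weierstrass' theorem lets us replace $v_i^k$ by $v_i^{d-1}g(v_i)$ for any continuous $g$. Choose $g$ so that $v^{d-1}g(v)$ equals $1$ near the given value of $\xi_i^{-2}$ and vanishes near the others. By (b), this proves (c). ∎

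### 3.3 The macroscopic spectral density

Put $\rho=1/\lambda$, and fix a large integer $R$ and a small $\delta>0$. Cut each coordinate circle at even points into intervals of length between $\rho$ and $3\rho$. Their products are the *small boxes*. Grouping consecutive intervals into runs of between $R$ and $2R$ defines the *large boxes*.

Write $S=S'+S''$, where $S'$ is the direct sum of the compressions $S_Q$ to the large boxes. Let $n(t,A)$ count the singular values of $A$ that are at least $t$. Then $2\mathcal N(\lambda)=n(\rho,S)$, and we have Ky Fan's inequality
$$
n(t+t',A+A')\le n(t,A)+n(t',A').\tag{3.6}
$$

Split $S''$ into the blocks between touching small boxes and the rest. There are at most $CV\lambda^d/R$ blocks of the first kind. Each is a compression of $1_XS1_X$, with $X$ the union of the two boxes. By Lemma 3 it satisfies $\langle\|\cdot\|_{2d-2}^{2d-2}\rangle\le C\rho^{2d-2}$. Blocks with the same relative position of the two boxes form a direct sum, and there are fewer than $3^d$ relative positions.

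For the rest, let $\ell(x)$ be the distance from $x$ to the complement of its large box. By part (c) of the Proposition, the mean squared Hilbert–Schmidt norm is at most
$$
C\sum_x\max(\rho,\ell(x))^{2-d}\le CV\rho^{2-d}\,\frac{\log R}R .
$$
Chebyshev's inequality and (3.6) now give
$$
\langle n(\delta\rho,S'')\rangle\le C_\delta V\lambda^d\,\frac{\log R}R .\tag{3.7}
$$
The same bound holds for $ZS_0''$.

Next apply Lemma 3 to each large box, with $R$ fixed. With probability tending to one, uniformly over the boxes, the singular values of $S_Q$ and $ZS_{0,Q}$ differ by less than $\delta\rho$. The exceptional event contributes $o(1)$ to the mean counts. This is because $n(\rho/2,S_Q)\le C_Rp_{d-1}$ and $p_{d-1}$ is uniformly integrable.

There are at most $V\lambda^d$ large boxes. Using (3.6) for $S$ and for $ZS_0$, we find
$$
n\big((1+3\delta)\rho,ZS_0\big)-Y\le2\mathcal N(\lambda)\le n\big((1-3\delta)\rho,ZS_0\big)+Y,
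$$
where $Y\ge0$ and $\limsup\langle Y\rangle/(V\lambda^d)\le C_\delta(\log R)/R$.

Counting momenta gives $n(\rho,ZS_0)\sim N\omega_d(Z/\pi)^dV\lambda^d$. Letting $R\to\infty$ and then $\delta\to0$ proves (3.2), and completes the proof of Theorem 2. ∎

Since the relative rate is arbitrary, the same asymptotics holds for $\langle\mathcal N(\lambda)\rangle/V$ when the upper or lower limit $L\to\infty$ is taken first.

### 3.4 An exception: one flavor in four dimensions

The restriction on $N_f$ cannot be dropped. A rare fluctuation of the links at one site produces a small eigenvalue, as in the quenched resonances of [13]. The determinant suppresses it only by a power.

**Theorem 3.** *Let $G=U(1)$ or $G=SU(N)$ with $N\ge3$, and let $N_f\ge1$. There is $c>0$, independent of $L$, such that*
$$
\mathrm{Prob}(\lambda_1\le t)\ge c\min\big(1,Vt^{2N_f+2}\big)\qquad(0<t\le1).\tag{3.8}
$$

For $d=4$ and $N_f=1$ this reads $\mathrm{Prob}(L\lambda_1\le x)\ge cx^4$ for $x\le1$. The microscopic spectrum then reaches down to zero, whereas (2.4) has a gap. For these groups (3.8) also shows that the left side of (3.1) is infinite when $k>N_f$, so the range of the sum rules is optimal.

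*Proof.* Let $W$ be the block of $D$ from even to odd sites. Its singular values are the $\lambda_i$, and $\det D=|\det W|^2$. We may assume that $\mathrm{Prob}(\lambda_1>t)\ge\frac12$.

Fix an odd site $x$. Replace the $2d$ links leaving $x$ by $u=(u_y)\in G^{2d}$, and call the new operator $W'$. Only the rows at $x$ change. With the $N\times N$ matrix $M(u)=\sum_yW'(x,y)S(y,x)$, we have
$$
\det W'=\det W\,\det M(u),\qquad W'^{-1}1_x=W^{-1}1_x\,M(u)^{-1}.\tag{3.9}
$$
If $S$ is replaced by $S_0$, lattice symmetry turns $M$ into $M_0(u)=\frac1{2d}\sum_yu_y$.

The function $\det M_0$ has a zero $u^*$ at which its differential has real rank two. For $U(1)$ take $u_y=e^{i\vartheta_y}$, with $2d$ angles in $(-\pi,\pi)$ spaced by $\pi/d$. For $SU(N)$ complete $e^{i\vartheta_y}$ to a diagonal matrix with $N-1$ entries $e^{-i\vartheta_y/(N-1)}$. The sum of these entries over $y$ has positive real part when $N\ge3$. The adjugate of $M_0(u^*)$ is nonzero in both cases.

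Call $x$ *good* if two conditions hold:

- $\|S(y,x)-S_0(y,x)\|\le\eta$ for all neighbors $y$ of $x$.
- $\|S1_z\|\le C_0$ for $z=x$ and for all its neighbors.

Choose $\eta$ so small that the nondegenerate zero persists for $\det M$. By parts (c) and (d) of the Proposition, $x$ is good with probability at least $\frac34$ when $C_0$ and $\kappa_0$ are large. So with probability at least $\frac14$, the site $x$ is good and $\lambda_1>t$.

Take such a configuration. By the implicit function theorem, the set of $u$ near $u^*$ with $c_0t\le|\det M(u)|\le2c_0t$ has Haar measure at least $ct^2$. On this set $\|M(u)^{-1}\|$ is comparable to $1/(c_0t)$. For small $c_0$ it follows that
$$
\|W'^{-1}1_x\|\ge2/t,\qquad\|W'^{-1}\|\le C_1/t,\qquad\lambda_{N+1}(W')>t.\tag{3.10}
$$
The first bound follows from (3.9) and $\|W\|\le d$. The second follows from goodness and the identity
$$
W'^{-1}=W^{-1}-W'^{-1}1_x(W'-W)W^{-1}.
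$$
The third holds because $W'-W$ has rank at most $N$.

Let $B_x$ be the event that the Dirac operator satisfies (3.10). Given all other links, the density of $u$ is comparable to $|\det M(u)|^{2N_f}$. Hence $\mathrm{Prob}(B_x)\ge ct^{2N_f+2}$.

It remains to bound how many $B_x$ can occur together. Let $\Pi$ project on the $N$ lowest left singular vectors. On $B_x$, (3.10) gives
$$
2/t\le(C_1/t)\|\Pi1_x\|+1/t,
$$
so $\|\Pi1_x\|\ge1/C_1$. Since $\sum_x\|\Pi1_x\|^2\le N$, at most $NC_1^2$ of the events occur at once. Each implies $\lambda_1\le t$. Summing over the $V/2$ odd sites proves (3.8). ∎

## 4 Conclusions

Deep in the Higgs phase, the role of the chiral Lagrangian is played by free fermions on the torus. For $N_f\ge d-1$ this fixes the sum rules, the microscopic spectrum and the macroscopic density near the origin. Once $d$ and $N$ are given, all dependence on the gauge group and the couplings is contained in one constant $Z$. The one-parameter universality expected in [4] therefore holds, but the limit is deterministic and belongs to none of the multicritical classes.

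Theorem 3 shows that a free effective Lagrangian does not by itself imply a free Dirac spectrum. In four dimensions one staggered field corresponds to four continuum flavors, so this exception occurs in a standard lattice theory. We expect its microscopic limit to be the levels (2.4) together with a Poisson process of intensity proportional to $x^3dx$. We have not proved this.

Two further cases remain open. For $d=4$, $N_f=2$ we have not excluded additional levels. For $d=3$, $N_f=1$ we have only Theorems 1 and 3. The exponent in (3.8) suggests a purely free spectrum in both cases.

All results are at fixed lattice spacing and large $\kappa$. They do not decide the conjecture of [4] for theories with massless gauge fields, such as QED or QCD in the conformal window.

## Appendix A: A symmetry of the quadratic terms

Let $\tau_\mu$ be the unit translation and $T_\mu=\eta_\mu\tau_\mu$. The $T_\mu$ anticommute, $T_\mu^2=\tau_\mu^2$, and $D_0=\frac12\sum_\mu(T_\mu-T_\mu^{-1})$. The staggered lattice group [18] is generated by three kinds of signed permutations.

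- The shifts $(-1)^{x_{\mu+1}+\dots+x_d}\tau_\mu$ commute with all $T_\nu$.
- The reflection of $x_\mu$, multiplied by $(-1)^{x_\mu}$, sends $T_\mu$ to $-T_\mu^{-1}$.
- The exchange of $x_\mu$ and $x_{\mu+1}$, multiplied by $(-1)^{x_\mu x_{\mu+1}}$, exchanges $T_\mu$ and $T_{\mu+1}$.

An action is *symmetric* if it is invariant under this group when the masses are constant, and for general masses under the following:

- translations by $2\mathbb Z^d$ and global rotations in $G$;
- permutations of the flavors and phase rotations of each flavor;
- for each $f$, the map $(\psi_f,\bar\psi_f,m_f)\to(\varepsilon\psi_f,-\bar\psi_f\varepsilon,-m_f)$.

The action $\mathcal V_0$ inherits these symmetries from (2.1) and (2.2).

*Proof of Lemma 2.* Passing from $\|\cdot\|_{j,1}$ to $\|\cdot\|_{j+1,2b}$ multiplies the term $(a,k)$ by at most
$$
(2b)^a\,\ell^{\,d-a(d-1)/2-k}.
$$
For large $\ell$ this is at most $C/\ell$, unless $(a,k)$ is $(2,0)$ or $(2,1)$.

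By the internal symmetries and Schur's lemma, these two terms have the form
$$
\sum_f\bar\psi_fK\psi_f,\qquad\sum_f\sum_{x,y,z}m_f(z)B(x,y,z)\,\bar\psi_f(x)\psi_f(y),
$$
with $K$ and $B$ scalar in color. By translation invariance, their norms $|\cdot|_j$ are comparable to $\ell^{jd}$ times the weighted sum with one leg in a given cell.

An operator commuting with the shifts is determined by one row. It can therefore be written
$$
K=\sum_{|n|_\infty\le L/2}k(n)\,T^n,\qquad T^n=T_1^{n_1}\cdots T_d^{n_d},\tag{A.1}
$$
where vectors $n$ congruent modulo $L$ contribute equally. Reflection symmetry says that $k(n)$ is odd in $n_\mu$ when $n_\mu$ is odd, and even in $n_\mu$ otherwise.

Group the $n$ into parity classes $\sigma\in\{0,1\}^d$. Then $\sum_{n\equiv\sigma}k(n)$ vanishes unless $\sigma=0$, and $\sum_{n\equiv\sigma}n_\mu k(n)$ vanishes unless $\sigma=e_\mu$.

*The term $(2,0)$.* Here $\varepsilon K\varepsilon=-K$, so the class $\sigma=0$ is absent. Define
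$$
\zeta(\mathcal W)=\sum_{n\equiv e_\mu}n_\mu k(n).
$$
By exchange symmetry this does not depend on $\mu$, and it is bounded by $C\|\mathcal W\|_{j,1}$. The coefficients $\tilde k$ of $K-\zeta D_0$ have vanishing zeroth and first moments in each class.

Write $P=P_{j+1}$ and $\tau_\mu^2=e^{2ip_\mu}$, with $p$ near $0$ on the support of $P$. Then
$$
(K-\zeta D_0)P^2=\sum_\sigma T^\sigma e^{-ip\cdot\sigma}\sum_{n\equiv\sigma}\tilde k(n)\,\big(e^{ip\cdot n}-1-ip\cdot n\big)P^2 .
$$
The kernel of $P^2$ is smooth and rapidly decreasing on the scale $\ell^{j+1}$. With $t=|n|\ell^{-j-1}$, Taylor's formula bounds the weighted $\ell^1$ norm of the operator multiplying $\tilde k(n)$ by
$$
C(t^2+t^3)\le C\ell^{-2}(1+|n|\ell^{-j})^3 .
$$
The change of scale multiplies a $(2,0)$ term by $C\ell$, so the terms from $K$ satisfy (2.10). The terms from $\zeta D_0$ have $|n|=1$ and contribute at most $C\ell^{-j-1}|\zeta|$.

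*The term $(2,1)$.* The operator $K'=\sum_zB(\cdot,\cdot,z)$ also has the form (A.1), with coefficients $k'(n)$. Define
$$
\mathsf z(\mathcal W)=\sum_{n\equiv0}k'(n).
$$
Then $\theta|\mathsf z|\le C\|\mathcal W\|_{j,1}$. Regarded as an operator on $\mathbb Z^d$, the sum $\sum k'(n)T^n$ acts on functions of period two as multiplication by $\mathsf z(\mathcal W)$.

For $\mathcal M_j$ we have $K'=P_j^2$. Its kernel on $\mathbb Z^d$ has sum one, and its tail beyond $L/2$ is $O(\ell^j/L)$. So $|\mathsf z(\mathcal M_j)-1|\le C/\ell$.

Now let $\mathsf z(\mathcal W)=0$. Lift $x$ and $y$ to the points of $\mathbb Z^d$ nearest to $z$. Move the smoothed fields $(\bar\psi P)(x)$ and $(P\psi)(y)$ to the sites of the cell $z$ with the same parities. With $t=(1+\mathrm{diam})\ell^{-j-1}$, the error relative to $|B(x,y,z)|$ is at most
$$
C(t+t^3)\le C\ell^{-1}(1+\ell^{-j}\mathrm{diam})^3 .
$$

What remains is $m(z)$ times a bilinear form on the cell. Its matrix is the action of the lifted $\sum_zB$ on functions of period two. This lift agrees with the one in (A.1) when $\mathrm{diam}<L/4$. The other terms have $t>\frac14$ and obey the same error bound. Up to these errors the matrix is therefore $\mathsf z(\mathcal W)=0$.

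The change of scale multiplies a $(2,1)$ term only by a constant. This proves (2.10). ∎

## Appendix B: The single-scale integration

We prove Lemma 1. Put $\Gamma=\Gamma_{j,\zeta}$ and $\sigma_j=\ell^{-j(d-1)/2}$. The operator $\Gamma$ is normal, so its entries are inner products of vectors of squared length
$$
|\Gamma|(x,x)\le CL^{-d}\sum_{p:\ \Delta(p)\le4d\ell^{-2j}}\Delta(p)^{-1/2}\le g^2\sigma_j^2 ,
$$
with $g$ independent of $\ell$.

The bracket in (2.9) is smooth and supported on $d\,\ell^{-2j-2}\le\Delta\le4d\,\ell^{-2j}$. Integration by parts on $\mathbb Z^d$, followed by summation over images, gives
$$
|\Gamma(x,y)|\le C(\ell)\,\sigma_j^2\,(1+\ell^{-j}|x-y|)^{-d-4}.
$$
Cover the torus by cubes $B$ of side $\ell^j$ with bounded overlap. Then, for some $\alpha=\alpha(\ell)$,
$$
\sum_B\max_{y\in B}|\Gamma(x,y)|\,(1+\ell^{-j}|x-y|)^3\le\alpha\sigma_j^2 .\tag{B.1}
$$

Expand $\mathsf R_{j,\zeta}\mathcal V=\sum_{n\ge1}\frac1{n!}\mathcal E^T(\mathcal V,\dots,\mathcal V)$ in truncated expectations. We use the following standard consequence of the tree formula and Gram's inequality [10,14]. The truncated expectation of $n$ monomials containing $A$ fields in all has modulus at most
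$$
(g\sigma_j)^{A-2(n-1)}\sum_{\mathcal T}\prod_{(x,y)\in\mathcal T}|\Gamma(x,y)| .
$$
Here $\mathcal T$ runs over the sets of $n-1$ contractions that join the monomials into a tree.

The diameter weight of the external legs is at most the product of the weights of the vertices and of the lines of $\mathcal T$. Root the tree at the vertex carrying the leg restricted to a cube, and sum from the leaves using (B.1). A vertex with $a_i$ fermion legs and $k_i$ mass legs gives $|\mathcal V_{a_i,k_i}|_j$. Each line gives $\alpha\sigma_j^2$. Each fermion leg outside the tree is either external or integrated, and gives $(1+g)\sigma_j$. Symmetrizing the resulting kernel does not increase its norm.

For $n\ge2$ there are $(n-2)!/\prod_i(d_i-1)!$ trees with degrees $d_i$. Their lines can be attached to vertex $i$ in at most $a_i!/(a_i-d_i)!$ ways. We have
$$
\sum_{d_i}d_i\binom{a_i}{d_i}(1+g)^{a_i-d_i}\le(g+3)^{a_i}.
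$$
Therefore
$$
\frac1{n!}\big\|\mathcal E^T(\mathcal V^{(1)},\dots,\mathcal V^{(n)})\big\|_{j,1}\le\alpha^{n-1}\prod_i\|\mathcal V^{(i)}\|_{j,g+3}.
$$
For $n=1$ the same bound follows from Gram's inequality alone.

Take $b=g+4$. On the ball of radius $1/(2\alpha)$ the series converges uniformly in $\zeta$, and its Lipschitz constant is at most $\sum_nn2^{1-n}=4$. The weight of the mass legs played no role. ∎

## References

[1] T. Banks and A. Casher, Nucl. Phys. B169 (1980) 103.

[2] H. Leutwyler and A. Smilga, Phys. Rev. D46 (1992) 5607.

[3] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A560 (1993) 306.

[4] G. Akemann, P. H. Damgaard, U. Magnea and S. M. Nishigaki, Nucl. Phys. B519 (1998) 682, hep-th/9712006.

[5] P. Bleher and A. Its, Comm. Pure Appl. Math. 56 (2003) 433; T. Claeys and A. B. J. Kuijlaars, math-ph/0501074; T. Claeys, A. B. J. Kuijlaars and M. Vanlessen, Ann. of Math. 168 (2008) 601.

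[6] G. Akemann and G. Vernizzi, Nucl. Phys. B631 (2002) 471; R. A. Janik, Nucl. Phys. B635 (2002) 492.

[7] C. Vafa and E. Witten, Commun. Math. Phys. 95 (1984) 257.

[8] L. Shifrin and J. J. M. Verbaarschot, hep-th/0507220; T. Kanazawa and N. Yamamoto, JHEP 01 (2016) 141.

[9] T. G. Kovács, Phys. Rev. Lett. 104 (2010) 031601; D. Landa-Marbán, W. Bietenholz and I. Hip, arXiv:1307.0231.

[10] K. Gawędzki and A. Kupiainen, Commun. Math. Phys. 102 (1985) 1; A. Lesniewski, Commun. Math. Phys. 108 (1987) 437; V. Mastropietro, *Non-Perturbative Renormalization*, World Scientific (2008).

[11] A. Giuliani, V. Mastropietro and M. Porta, Commun. Math. Phys. 384 (2021) 997.

[12] J. C. Osborn, D. Toublan and J. J. M. Verbaarschot, Nucl. Phys. B540 (1999) 317; L. Giusti and M. Lüscher, JHEP 03 (2009) 013.

[13] R. Nandkishore, D. A. Huse and S. L. Sondhi, Phys. Rev. B89 (2014) 245110; J. H. Wilson, arXiv:2609.30372.

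[14] A. Giuliani, V. Mastropietro and S. Rychkov, JHEP 01 (2021) 026.

[15] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields 182 (2022) 1163.

[16] K. Osterwalder and E. Seiler, Ann. Phys. 110 (1978) 440.

[17] R. Kotecký and D. Preiss, Commun. Math. Phys. 103 (1986) 491; D. Ueltschi, Moscow Math. J. 4 (2004) 511.

[18] M. F. L. Golterman and J. Smit, Nucl. Phys. B245 (1984) 61.
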